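# Ergodic cuts in dual subgradient schemes: linear and superlinear convergence with a constant number of stored vectors

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a convex function, such as a negated Lagrangian dual function, is available only through a deterministic oracle for its value and one subgradient. Can a method that stores a fixed number of vectors converge superlinearly? We show that it can, asymptotically and in exact arithmetic. Assume that the function grows quadratically away from its minimizer. If it is also bounded above by a quadratic along the subspace on which it is differentiable there, our method reaches accuracy ε in O(log(1/ε)) oracle calls. If it is locally a constant plus a sublinear function of a C³ mapping that vanishes at the minimizer, O(log log(1/ε)) calls suffice. The latter class includes finite maxima of C³ functions and maximum eigenvalue functions. Neither result requires strict complementarity or linear independence, and the implied constants depend on the function. For inconsistent linear constraints relaxed over a product of polytopes, ellipsoids and spectraplexes, the vector of minimum infeasibility is thus found from O(log log(1/ε)) Lagrangian subproblems. Under strict complementarity, convex combinations of the subproblem solutions approach minimum infeasibility at the same rate.

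**Mathematics Subject Classification** 90C25 · 90C30 · 49J52 · 65K05

## 1 Introduction and motivation

Lagrangian duals are often solved by subgradient methods, which ask very little of the problem and of the computer. An iteration solves one subproblem and updates one vector, and a running average of the subproblem solutions recovers a primal solution [11, 25]. Önnheim, Gustavsson, Strömberg, Patriksson and Larsson [23] showed that this remains informative when the program is inconsistent. The normalized multipliers then converge to the direction of the minimum infeasibility vector, and the averages approach the least infeasible points. Their article closes by raising the questions of faster convergence through other weights, and of other dual schemes.

Behind these questions lies a general one: how fast can a dual method be if it keeps the small memory of the subgradient method? For smooth, strongly convex functions, the restarted conjugate gradient method stores a few vectors and converges quadratically from one restart to the next [2]. Nonsmooth counterparts have been sought since Wolfe's conjugate subgradient method [26]. Superlinear convergence from a black-box oracle has proved difficult even with unlimited memory; its history is told in [19]. The linearly and superlinearly convergent methods that we know of for nonsmooth functions with quadratic growth all keep a bundle of vectors, and most assume finitely many smooth pieces or strict complementarity.

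We show that a constant number of vectors suffices, without either of these assumptions. The method runs subgradient sequences of fixed length, adds up the affine minorants that they generate, and treats suitable differences of these sums as linear equations for the minimizer. Each equation is regenerated whenever it is needed. The results concern asymptotic oracle complexity in exact arithmetic. The constants are very large, and we make no claim of practical efficiency.

## 2 Preliminaries and main result

Consider the problem to

$$\underset{u\in\mathbb R^m}{\text{minimize}}\ \ \varphi(u),\tag{2.1}$$

where $\varphi:\mathbb R^m\to\mathbb R$ is convex and has a minimizer $u^*$, with value $\varphi^*$. At a point $z$ the oracle returns $\varphi(z)$ and some $g(z)\in\partial\varphi(z)$. Repeated calls at the same point give the same answer. The *cut* at $z$ is the affine minorant

$$\ell_z(u):=\varphi(z)+g(z)^{\mathrm T}(u-z).$$

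### 2.1 Assumptions on the function

Let $V$ be the linear span of $\partial\varphi(u^*)$, let $d:=\dim V$, and let $W:=V^\perp$. This is the VU-decomposition of [12], and $W$ is the subspace along which $\varphi$ is differentiable at $u^*$. The method knows neither subspace. We write $h=h_V+h_W$ for the orthogonal decomposition of a vector, and $\sigma(h):=\varphi'(u^*;h)$ for the support function of $\partial\varphi(u^*)$. Then $\sigma(h)=\sigma(h_V)\ge0$ and (see [8, Ch. VI])

$$\sigma(h)\le\varphi(u^*+h)-\varphi^*\le\sigma(h)+o(\|h\|).\tag{2.2}$$

Since $0\in\partial\varphi(u^*)$, the seminorm $\sigma(h)+\sigma(-h)$ vanishes only on $W$. Hence there always exist constants $0<w\le G$ such that all subgradients near $u^*$ have norm at most $G$, and

$$\sigma(h)+\sigma(-h)\ge w\|h_V\|,\qquad h\in\mathbb R^m.\tag{2.3}$$

**Assumption A** (Two quadratic bounds) There are constants $0<\mu\le L$ such that, for all small enough $h$,

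$$\varphi(u^*+h)-\varphi^*\ge\mu\|h\|^2,\tag{2.4a}$$

$$\varphi(u^*+h)-\varphi^*\le L\|h\|^2\quad\text{if }h\in W.\tag{2.4b}$$

Condition (2.4b) holds, for example, if $\varphi$ is a continuous selection of finitely many functions with Lipschitz gradients. It also holds if $\varphi$ is $C^2$ along a $C^2$ manifold whose tangent space at $u^*$ is $W$, as is the case for partly smooth functions [13].

Following Shapiro [24], we call $\varphi$ *decomposable* at $u^*$ if, near $u^*$,

$$\varphi(u)=\varphi(u^*)+\max_{\omega\in\Omega}\ \omega^{\mathrm T}\Phi(u),\tag{2.5}$$

where $\Omega$ is a compact convex subset of a Euclidean space, $\Phi$ is $C^3$, and $\Phi(u^*)=0$.

**Assumption B** (Quadratic growth and decomposability) The bound (2.4a) holds, and $\varphi$ is decomposable at $u^*$.

Under (2.5), Danskin's theorem shows that the subgradients at a point $z$ near $u^*$ are the vectors $\Phi'(z)^{\mathrm T}\omega$, where $\omega$ attains the maximum at $z$. In particular, $\partial\varphi(u^*)=\Phi'(u^*)^{\mathrm T}\Omega$. Taylor's formula then gives an $L\ge\mu$ such that

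$$\varphi(u^*+h)-\varphi^*\le\sigma(h)+L\|h\|^2\tag{2.6}$$

for all small $h$. Under Assumption B we always choose $L$ in this way. Thus Assumption B implies Assumption A.

### 2.2 Outline and main result

In Sect. 3 we construct linear equations that determine the $V$-component of $u^*$ to second order. In Sect. 4 we construct ergodic cuts that behave like tangents of a smooth function on $W$. Section 5 combines these into two kinds of stages, and Sect. 6 defines the complete method and proves the theorem below. Section 7 treats Lagrangian relaxation and primal recovery.

The only inputs of the method are a starting point and a vector $\vartheta\in(0,\pi)^m$ with distinct entries. Let $u^t$ be the best point queried during the first $t$ oracle calls, and let $K:=\max\{G,L,1/w,1/\mu\}$.

**Theorem 2.1** (Main result) *In exact arithmetic, the method of Sect. 6.2 stores a number of vectors in $\mathbb R^m$, and of scalars, that is bounded by an absolute constant. For every starting point and every $\vartheta$ as above, the following hold.*

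(a) *Under Assumption A there is an $N<\infty$ such that, for all large enough $t$,*
$$\varphi(u^t)-\varphi^*\le\exp(-t/N).$$

(b) *Under Assumption B there is an $N<\infty$ such that, for all large enough $t$,*
$$\varphi(u^t)-\varphi^*\le\exp\big(-\exp(t/N)\big).$$

*Let $\vartheta$ be drawn uniformly and let $\tau\in(0,1)$. With probability at least $1-\tau$, the number $N$ is bounded by a universal polynomial in $(d,K,1/\tau)$ in case* (a), *and in $(m,K,1/\tau)$ in case* (b).

The index from which the estimates hold is not bounded in terms of these quantities. The theorem is therefore compatible with lower bounds for limited-memory methods, such as [17].

Subgradient methods converge linearly when $\varphi$ grows sharply [6, 25]. Under quadratic growth, the closest result is that of Davis and Jiang [3], whose small-memory method locally needs $O(\log^3(1/\varepsilon))$ calls when there is a suitable active manifold; see also [14]. Their result covers nonconvex functions and its constants do not involve $d$. In those respects it is stronger than ours. For functions with finitely many smooth pieces, Zhang and Sra [27] and Lin and Zhang [16] prove global linear rates by retaining a bundle. Garber [4] obtains a linear rate over the spectraplex without strict complementarity, using steps designed for that set.

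As for superlinear convergence, the VU-algorithm [18] attains it in terms of serious steps, under conditions that include strict complementarity. Lewis and Wylie [15] use Hessians and a bundle at nondegenerate minimizers of finite maxima. Gebken and Ulbrich [5] use bundles of higher-order expansions. Charisopoulos and Davis [1] use only subgradients, but require sharp growth, the optimal value, and a bundle. To our knowledge, Theorem 2.1(b) is new even without the restriction on memory.

Several ingredients are borrowed. Cuts are treated as equations in [1], and Jacobson and Oksman [9] used Euler's identity in a similar way for smooth functions. Differences of subgradients drive Shor's r-algorithm [25]. Ergodic sequences of cuts are studied in [10]. Exchanging storage for recomputation is familiar from checkpointing [7].

## 3 Linear equations for the nonsmooth directions

In Sects. 3–5, Assumption A holds and valid constants $\mu,L,w,G$ are given. We are also given vectors $\zeta_1,\dots,\zeta_J\in\mathbb R^m$ with

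$$\tfrac12\|v\|^2\le\sum_{j=1}^J(\zeta_j^{\mathrm T}v)^2\le\tfrac32\|v\|^2,\qquad v\in V.\tag{3.1}$$

Section 6 removes the need for this information. Define

$$\kappa:=G/w,\qquad\bar L:=33L,\qquad\lambda:=8\sqrt J\,\bar L/w,\qquad\Theta:=160\lambda,$$

and note that $\kappa\ge1$ and $G\Theta\ge1280\bar L$.

The points that we construct move with translations of $\varphi$ and are unaffected by adding a constant to it. In the analysis we therefore take $u^*=0$ and $\varphi^*=0$. For a radius $\rho>0$, define the slab

$$S_\rho:=\{\,y:\ \|y\|\le\rho,\ \|y_V\|\le\Theta\rho^2\,\}.$$

*All statements in Sects. 3–5 are asserted for small enough $\rho$.* The threshold, and the constants in $O(\cdot)$, may depend on $\varphi$, the parameters and the $\zeta_j$. They do not depend on $\rho$ or on the points considered.

### 3.1 Cuts near the minimizer

Call a point $z$ *regular* if $\|z\|\le2\rho$, $\|g(z)\|\le G$, and

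$$\varphi(z)\le\sigma(z)+\bar L\rho^2,\qquad-\bar L\rho^2\le\ell_z(0)\le0,\qquad\|g(z)_W\|\le\bar L\rho.\tag{3.2}$$

**Lemma 3.1** (Regular points) *Fix $C>0$. Every $z$ with $\|z\|\le2\rho$ and $\|z_V\|\le C\rho^2$ is regular. Under Assumption B, every $z$ with $\|z\|\le2\rho$ is regular.*

*Proof* Let $\|y\|\le4\rho$ and $\|y_V\|\le2C\rho^2$. By convexity, (2.2) and (2.4b),

$$\sigma(y)\le\varphi(y)\le\tfrac12\varphi(2y_W)+\tfrac12\varphi(2y_V)\le32L\rho^2+\sigma(y)+o(\rho^2)\le\sigma(y)+\bar L\rho^2.$$

Under Assumption B, (2.6) gives the outer bounds without any condition on $y_V$. Taking $y=z$ yields the first part of (3.2). Taking also $y=2z$ yields

$$0\le-\ell_z(0)=g(z)^{\mathrm T}z-\varphi(z)\le\varphi(2z)-2\varphi(z)\le\bar L\rho^2.$$

For a unit vector $e\in W$ we have $\sigma(z+2\rho e)=\sigma(z)$. Hence $2\rho\,g(z)^{\mathrm T}e\le\varphi(z+2\rho e)-\varphi(z)\le\bar L\rho^2$. □

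### 3.2 A symmetrized subgradient scheme

By (3.2), the difference of two cuts at regular points nearly vanishes at the minimizer. We need enough such differences to span $V$. We obtain them from a subgradient method for a symmetrized function, whose limiting form is sharp by (2.3), even when $\sigma$ is not.

Let $N_1:=\lceil160\sqrt J\kappa^2\rceil$ and $\eta:=4/(wN_1)$. Given a centre $y$ and a scale $a>0$, define for each $j=1,\dots,J$ an affine function $F_j$ by

$$\xi_0:=\zeta_j,\qquad D_s:=\ell_{y+a\xi_s}-\ell_{y-a\xi_s},\qquad\xi_{s+1}:=\xi_s-\eta\nabla D_s,\qquad F_j:=\eta\sum_{s=0}^{N_1-1}D_s.\tag{3.3}$$

We call $F=(F_1,\dots,F_J)$ the *probe* at $(y,a)$, and write $F(u)=Bu+F(0)$. Put $a_\rho:=81\sqrt J\kappa\Theta\rho^2$.

**Proposition 3.2** (Properties of a probe) *Suppose that either*

(i) *$y\in S_\rho$ and $a=a_\rho$, or*

(ii) *Assumption B holds, $\|y\|\le\rho^{5/4}$, and $a=\rho^{6/5}$.*

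*Then all points queried in (3.3) are regular and lie within $O(a)$ of $y$. Moreover,*

$$\tfrac12\|v\|\le\|Bv\|\le\tfrac32\|v\|\ \ (v\in V),\qquad\|Bh\|\le\lambda\rho\|h\|\ \ (h\in W),\qquad\|F(0)\|\le\lambda\rho^2.\tag{3.4}$$

*Proof* As long as the previous queries are regular, $\|\xi_s\|\le\|\zeta_j\|+2G\eta N_1=\|\zeta_j\|+8\kappa$. The first claim follows by induction from Lemma 3.1. By (3.2), $\|(\nabla F_j)_W\|\le8\bar L\rho/w$ and $|F_j(0)|\le4\bar L\rho^2/w$. This gives the last two bounds in (3.4).

Let $z^\pm:=y\pm a\xi_s$ and $g^\pm:=g(z^\pm)$. Then

$$(g^\pm)^{\mathrm T}z^\pm\ge\varphi(z^\pm)\ge\sigma(z^\pm)\ge a\sigma(\pm\xi_s)-G\|y_V\|.$$

Splitting the left-hand side into components and using (3.2), we obtain

$$\pm a\,(g^\pm)^{\mathrm T}(\xi_s)_V\ge a\sigma(\pm\xi_s)-2G\|y_V\|-2\bar L\rho^2.$$

Put $r_s:=\|(\xi_s)_V\|$ and $\gamma:=1/(5\sqrt J)$. In both cases (i) and (ii), $a\ge80\sqrt J\kappa\|y_V\|+10\lambda\rho^2$. Adding the two inequalities and using (2.3) therefore gives

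$$\nabla D_s^{\mathrm T}(\xi_s)_V\ge wr_s-w\gamma/4.$$

Since $\|\nabla D_s\|\le2G$ and $\eta\le\gamma w/(8G^2)$, it follows that

$$r_{s+1}^2\le r_s^2-2\eta wr_s+\eta w\gamma.\tag{3.5}$$

If $r_s\ge\gamma$, then (3.5) implies $r_{s+1}\le r_s-\eta w/2=r_s-2/N_1$. If $r_s\le\gamma$, then $r_{s+1}\le\gamma$, because the right-hand side of (3.5) is convex in $r_s$ and is at most $\gamma^2$ at both $0$ and $\gamma$. By (3.1), $r_0<2$, and so $r_{N_1}\le\gamma$.

Finally, $\nabla F_j=\zeta_j-\xi_{N_1}$. For $v\in V$, the vector $Bv$ thus lies within $\sqrt J\gamma\|v\|=\|v\|/5$ of $(\zeta_j^{\mathrm T}v)_{j=1}^J$. Together with (3.1), this gives the first bound in (3.4). □

### 3.3 An approximate projection

Put $\epsilon:=\lambda\rho$, and assume that $\epsilon\le1/2$. For an affine mapping $F$, define

$$\pi_F(q):=\arg\min_z\big\{\|z-q\|^2+\epsilon^{-1}\|F(z)\|^2\big\}.\tag{3.6}$$

We write $\pi_B$ when $F$ is replaced by its linear part $B$.

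**Lemma 3.3** (Projection onto the smooth subspace) *Let $F$ satisfy (3.4). Let $q\in\mathbb R^m$, $z:=\pi_F(q)$, $\nu:=F(z)/\epsilon$, and $R:=\|q\|+\|F(0)\|/\epsilon$. Then*

$$z=q-B^{\mathrm T}\nu,\qquad\|\nu\|\le4R,\qquad\|z-q_W\|\le20\epsilon R.$$

*In particular,*

$$\|\pi_F(q)-q_W\|\le40\lambda\rho^2\quad\text{if }\|q\|\le\rho.\tag{3.7}$$

*Proof* The first identity is the optimality condition for (3.6). It implies $(\epsilon I+BB^{\mathrm T})\nu=Bq+F(0)$.

By (3.4), there is a $\nu'$ with $(B^{\mathrm T}\nu')_V=q_V$ and $\|\nu'\|\le2\|q\|$. Also, $\|(B^{\mathrm T}\nu'')_W\|\le\epsilon\|\nu''\|$ for every $\nu''$. Hence $h:=q-B^{\mathrm T}\nu'$ lies in $W$ and satisfies $\|h\|\le2\|q\|$. From

$$(\epsilon I+BB^{\mathrm T})\nu=BB^{\mathrm T}\nu'+Bh+F(0)$$

we get $\|\nu\|\le\|\nu'\|+\|h\|+\|F(0)\|/\epsilon\le4R$.

Consequently $\|z_W-q_W\|\le4\epsilon R$ and $\|z_W\|\le3R$. Finally,

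$$\|z_V\|\le2\|Bz_V\|=2\|\epsilon\nu-F(0)-Bz_W\|\le16\epsilon R.$$

Adding the two bounds proves the third claim. If $\|q\|\le\rho$, then $R\le2\rho$, which gives (3.7). □

## 4 Ergodic cuts for the smooth directions

We first record the standard inequality for averaged cuts.

**Lemma 4.1** (An ergodic inequality) *Apply $n$ subgradient steps of constant length parameter $\alpha$ to a convex function $\psi$, that is, $z_{s+1}=z_s-\alpha g_s$ with $g_s\in\partial\psi(z_s)$. Suppose that $\|g_s\|\le\Gamma$. Then the average $\bar\ell$ of the $n$ cuts satisfies*

$$\frac{\alpha n}2\|\nabla\bar\ell\|^2+\frac1n\sum_{s=0}^{n-1}\psi(z_s)\le\bar\ell(z_0)+\frac{\alpha\Gamma^2}2.$$

*Proof* Sum the identities $\|z_{s+1}-z_0\|^2=\|z_s-z_0\|^2+2\alpha g_s^{\mathrm T}(z_0-z_s)+\alpha^2\|g_s\|^2$. Then use $z_0-z_n=\alpha n\nabla\bar\ell$ and divide by $2\alpha n$. □

### 4.1 Reduced cuts

A fixed number of steps makes the slope of the average small, but not of order $\rho$. We cancel the remainder with a probe.

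Fix $\delta\in(0,1/64]$. The *reduced cut* at $y\in S_\rho$ is computed as follows.

1. From $z_0=y$, take $N_2:=\lceil3200(G\Theta/(\delta\mu))^3\rceil$ subgradient steps for $\varphi$ with $\alpha:=\delta\mu\rho^2/(2G^2)$. Let $\bar\ell$ be the average of the cuts and $\bar g:=\nabla\bar\ell$.
2. Let $\hat F$, with linear part $\hat B$, be the probe at $(y,a_\rho)$. Compute $p:=\pi_{\hat B}(\bar g)=\bar g-\hat B^{\mathrm T}\nu$, where $\nu=\hat Bp/\epsilon$.
3. Return $\ell:=\bar\ell-\nu^{\mathrm T}\hat F$, whose slope is $p$.

Thus $\ell$ is a combination of cuts whose coefficients sum to one, although some may be negative.

**Proposition 4.2** (Reduced cuts resemble tangents of a quadratic) *The reduced cut at $y\in S_\rho$ satisfies*

$$\|p\|\le2\bar L\rho,\qquad\|p_V\|\le\delta\mu\rho,\qquad p^{\mathrm T}y\ge\mu\|y\|^2-\delta\mu\rho^2.\tag{4.1}$$

*Under Assumption B it also satisfies*

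$$\ell(y)+\ell(u^*)=2\varphi^*+O(\rho^3).\tag{4.2}$$

*Proof* The points $z_s$ lie within $O(\rho^2)$ of $y$, so they are regular by Lemma 3.1. We have $\bar\ell(y)\le\varphi(y)\le(G\Theta+\bar L)\rho^2$ and $\varphi(z_s)\ge0$. Lemma 4.1 therefore gives $\frac12\alpha N_2\|\bar g\|^2\le2G\Theta\rho^2$, and hence

$$\|\bar g\|\le\delta\mu/(20\Theta).$$

Lemma 3.3, applied to $\hat B$, yields

$$\|\nu\|\le\delta\mu/(5\Theta),\qquad\|p-\bar g_W\|\le\delta\mu\rho/160.$$

Since $\|\bar g_W\|\le\bar L\rho$, the first two bounds in (4.1) follow.

Next, $\bar\ell(0)\le0$. Lemma 4.1 and (2.4a) then give

$$\bar g^{\mathrm T}y\ge\bar\ell(y)\ge\mu\|y\|^2-\tfrac14\delta\mu\rho^2-O(\rho^3).$$

By (3.4), $\|\hat By\|\le2\Theta\rho^2$, so $|\nu^{\mathrm T}\hat By|\le\frac25\delta\mu\rho^2$. This proves the third bound.

Now let Assumption B hold. Each cut $\ell_z$ used above is the tangent at $z$ of a function $\psi_z:=\omega_z^{\mathrm T}\Phi$ with $\omega_z\in\Omega$. These functions satisfy $\psi_z(0)=0$ and $\nabla\psi_z(0)\in V$.

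Let $\psi$ be the combination of the $\psi_z$ with the coefficients that define $\ell$. The absolute values of these coefficients sum to at most $1+8\|\nu\|_1/w=O(1)$. Hence the first three derivatives of $\psi$ are $O(1)$ near the origin. Also, $\psi(0)=0$ and $\nabla\psi(0)\in V$.

All the query points lie within $O(\rho^2)$ of $y$, so

$$\ell(y)=\psi(y)+O(\rho^4),\qquad p=\nabla\psi(y)+O(\rho^2).$$

In particular, $\|\nabla\psi(0)\|\le\|p\|+O(\rho)=O(\rho)$. Since this vector lies in $V$,

$$\nabla\psi(0)^{\mathrm T}y=\nabla\psi(0)^{\mathrm T}y_V=O(\rho^3).$$

The trapezoidal rule on the segment from $0$ to $y$ gives

$$2\psi(y)=\big(\nabla\psi(0)+\nabla\psi(y)\big)^{\mathrm T}y+O(\rho^3).$$

Thus $\ell(y)+\ell(0)=2\ell(y)-p^{\mathrm T}y=O(\rho^3)$, which is (4.2). □

### 4.2 Descent along reduced cuts

Let $F$ satisfy (3.4), and put $\beta:=\delta\mu/(4\bar L^2)$ and $T:=\lceil\ln(1/\delta)/(2\beta\mu)\rceil$. The *descent* from a point $q_0$ is the sequence

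$$y_s:=\pi_F(q_s),\qquad q_{s+1}:=y_s-\beta p_s,\qquad s=0,\dots,T-1,$$

where $p_s$ is the slope of the reduced cut $\ell^s$ at $y_s$. It returns the point $y_T:=\pi_F(q_T)$ and the affine function

$$H(u):=\beta\sum_{s=0}^{T-1}\big(\ell^s(y_s)+\ell^s(u)\big).\tag{4.3}$$

**Proposition 4.3** (Output of a descent) *If $\|q_0\|\le\rho/2$, then*

$$\|y_T\|\le2\sqrt\delta\,\rho,\qquad\|(y_T)_V\|\le40\lambda\rho^2,\qquad\|\nabla H-(q_0)_W\|\le3\sqrt\delta\,\rho.$$

*Under Assumption B, also $H(u^*)=2\beta T\varphi^*+O(\rho^3)$.*

*Proof* Suppose that $\|q_s\|\le\rho/2$. By (3.7), $y_s\in S_\rho$ and $\|y_s\|^2\le\|q_s\|^2+O(\rho^3)$. By (4.1),

$$\begin{aligned}\|q_{s+1}\|^2&\le(1-2\beta\mu)\|y_s\|^2+2\beta\delta\mu\rho^2+4\beta^2\bar L^2\rho^2\\&\le(1-2\beta\mu)\|q_s\|^2+2\beta\mu\cdot2\delta\rho^2.\end{aligned}$$

Hence $\|q_s\|\le\rho/2$ for all $s$, and $\|q_T\|^2\le\frac14\delta\rho^2+2\delta\rho^2=\frac94\delta\rho^2$. The bounds on $y_T$ follow from (3.7).

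We have $\nabla H=\beta\sum_sp_s=\sum_s(y_s-q_{s+1})$. By (3.7), its $W$-component equals $(q_0-q_T)_W+O(\rho^2)$. By (4.1), its $V$-component has norm at most

$$\beta T\delta\mu\rho\le\delta\ln(1/\delta)\rho\le\sqrt\delta\,\rho.$$

This proves the bound on $\nabla H$. The last claim follows by summing (4.2). □

## 5 Convergence of a single stage

A stage maps a point $u$ and a radius $\rho$ to a new pair $(u^+,\rho^+)$.

### 5.1 A linearly convergent stage

*Stage I.* Let $\delta:=1/64$, and let $F$ be the probe at $(u,a_\rho)$. Let $u^+$ be the point returned by the descent from $u$, and set $\rho^+:=\rho/2$.

**Proposition 5.1** (Halving the radius) *If $u\in S_\rho$ and $\|u\|\le\rho/2$, then $u^+\in S_{\rho^+}$ and $\|u^+\|\le\rho^+/2$.*

*Proof* By Propositions 3.2(i) and 4.3, $\|u^+\|\le\rho/4$ and $\|u^+_V\|\le40\lambda\rho^2=\Theta(\rho^+)^2$. □

### 5.2 A superlinearly convergent stage

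A descent reduces the distance to the minimizer only by a constant factor. The function $H$, however, provides an equation that is accurate to third order, and its slope can be steered through the starting point.

*Stage II.* Let $\delta:=1/(3600m)$, and let $F$ be the probe at $(u,\rho^{6/5})$. For each unit coordinate vector $e_i$, let $H_i^\pm$ be the functions returned by the descents from $u\pm\frac14\rho e_i$. Define

$$E_i:=\frac2\rho\big(H_i^+-H_i^-\big),\qquad E:=(E_1,\dots,E_m).$$

The unknown value $\varphi^*$ cancels in these differences. Set

$$u^+\in\arg\min_z\big\{\|E(z)\|^2+\|F(z)\|^2\big\},\qquad\rho^+:=\rho^{3/2}.\tag{5.1}$$

**Proposition 5.2** (Superlinear reduction of the radius) *Let Assumption B hold. If $\|u\|\le\rho^{5/4}$, then $\|u^+\|\le(\rho^+)^{5/4}$.*

*Proof* By Proposition 3.2(ii), $F$ satisfies (3.4). All the starting points have norm at most $\rho/2$. Proposition 4.3 therefore gives

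$$\|\nabla E_i-(e_i)_W\|\le12\sqrt\delta=\frac1{5\sqrt m},\qquad E_i(0)=O(\rho^2).$$

The linear part $E'$ of $E$ thus satisfies $\|E'h-h_W\|\le\|h\|/5$. Hence, for every $h$,

$$\|(E'h,Bh)\|\ge\|(h_W,Bh_V)\|-\big(\tfrac15+\lambda\rho\big)\|h\|\ge\big(\tfrac12-\tfrac15-\lambda\rho\big)\|h\|\ge\tfrac14\|h\|.$$

The least squares solution is therefore unique, and

$$\|u^+\|\le4\|(E(0),F(0))\|=O(\rho^2).$$

For small $\rho$ this is at most $\rho^{15/8}=(\rho^+)^{5/4}$. □

## 6 Convergence of the complete method

### 6.1 Storage and probing directions

For a given $J$ we generate the directions, one at a time, from the stored vector $\vartheta$:

$$\zeta_j:=\sqrt{2/J}\,\big(\cos j\vartheta_1,\dots,\cos j\vartheta_m\big)^{\mathrm T},\qquad j=1,\dots,J.\tag{6.1}$$

The next proof is the usual second-moment argument for subspace embeddings (cf. [20]).

**Lemma 6.1** (Admissible directions) *If the entries of $\vartheta\in(0,\pi)^m$ are distinct, then (3.1) holds for all large $J$. If $\vartheta$ is uniformly distributed, then for each $J$ it fails with probability at most $8d^2/J$.*

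*Proof* Let $M:=\sum_j\zeta_j\zeta_j^{\mathrm T}-I$. Its entries are

$$M_{ii}=\frac1J\sum_{j=1}^J\cos2j\vartheta_i,\qquad M_{ik}=\frac2J\sum_{j=1}^J\cos j\vartheta_i\cos j\vartheta_k\quad(i\ne k).$$

For distinct angles in $(0,\pi)$ these sums are bounded independently of $J$, so $M\to0$.

For uniform $\vartheta$, the entries $M_{ik}$ with $i\le k$ have mean zero, are pairwise uncorrelated, and have variance at most $1/J$. Thus $\mathbb E(v^{\mathrm T}Mv')^2\le2/J$ for unit vectors $v$ and $v'$. Summing over pairs from an orthonormal basis of $V$ shows that the compression of $M$ to $V$ has expected squared Frobenius norm at most $2d^2/J$. Failure of (3.1) forces this squared norm to exceed $1/4$, and Markov's inequality applies. □

**Proposition 6.2** (Cost of a stage) *Each stage can be executed with an absolute constant number of stored vectors and scalars. Up to absolute constant factors, Stage I makes at most $J^{5/2}\kappa^3(L/\mu)^5$ oracle calls, and Stage II at most $m^7J^{5/2}\kappa^3(L/\mu)^5$.*

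*Proof* An affine function occupies one vector and one scalar. A probe is stored only through its centre and scale. Since the oracle is deterministic, a *pass* through (3.3) regenerates $F_1,\dots,F_J$ one after another, using $2JN_1$ calls. One pass computes $B^{\mathrm T}Bh$ for a given $h$, or $B^{\mathrm T}F(0)$.

Problem (3.6) is the linear system

$$(\epsilon I+B^{\mathrm T}B)z=\epsilon q-B^{\mathrm T}F(0).$$

Its matrix is positive definite and has at most $J+1$ distinct eigenvalues. The conjugate gradient method therefore solves it exactly in at most $J+1$ iterations [22, Thm. 5.4], using a fixed number of vectors. In a reduced cut, one more pass computes each $\nu_j=\nabla\hat F_j^{\mathrm T}p/\epsilon$ in turn and accumulates $\nu^{\mathrm T}\hat F$. The vector $\nu$ is never stored.

A descent thus needs a fixed number of vectors and of the order of $T(N_2+J^2N_1)$ calls. This is at most an absolute constant times $J^{5/2}\kappa^3(L/\mu)^5\delta^{-4}\ln(1/\delta)$.

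For (5.1), apply at most $m$ conjugate gradient iterations to the normal equations. Each matrix–vector product, and the right-hand side, is accumulated from $2m$ descents and one pass. The subroutines are nested to a fixed depth, so the total storage is as claimed. □

### 6.2 The method and the proof of the main result

*Guess $k$* means the parameter choice $J=G=L=2^k$ and $w=\mu=2^{-k}$, with the directions (6.1). The method runs in epochs $e=1,2,\dots$. With $n:=2^e$, epoch $e$ consists of the following steps.

1. From the given starting point, take $n$ steps $z\mapsto z-n^{-1/2}g(z)/\|g(z)\|$, and let $\hat u$ be the best point queried. (If $g(z)=0$, then $z$ is optimal and the method stops.) Set $\rho_0:=n^{-1/9}$.
2. For each $k=1,\dots,e$, iterate Stage I from $(\hat u,\rho_0)$ with guess $k$, querying the output of each stage. Abandon the run after $\lfloor n/k^2\rfloor$ oracle calls.
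3. Repeat step 2 with Stage II.

Throughout, the best point queried is retained. The runs are executed one after another, so the storage claim of Theorem 2.1 follows from Proposition 6.2. All operations are well defined for wrong guesses too, since the normal equations of (5.1) are always consistent.

**Proof of Theorem 2.1(a)** Fix $k\ge1$ such that $2^k\ge K$ and (3.1) holds for $J=2^k$. Lemma 6.1 shows that such a $k$ exists. Our hypotheses remain valid when $G$ and $L$ are increased and $w$ and $\mu$ are decreased, so Sects. 3–5 apply to guess $k$. Let $Q$ be an integer bound on the number of calls in one stage, including the query at its output.

Step 1 is the normalized subgradient method, for which $\varphi(\hat u)-\varphi^*=O(n^{-1/2})$ (see [21, Sect. 3.2]). By (2.4a) and convexity,

$$\|\hat u-u^*\|=O(n^{-1/4})=o(\rho_0^2).$$

For all large $n$, the pair $(\hat u,\rho_0)$ therefore satisfies the hypotheses of Proposition 5.1, and so do all its successors. The run with guess $k$ completes at least $s:=\lfloor n/(k^2Q)\rfloor$ stages. It thus queries a point whose error in function value is at most $G\rho_02^{-s}\le2^{-s-1}$.

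An epoch makes at most $(1+\pi^2/3)n\le5n$ calls. After $t\ge20$ calls, an epoch with $n>t/20$ has therefore been completed, and for it $s+1>t/(20k^2Q)$. The estimate follows with $N:=50k^2Q$.

For random $\vartheta$, take the least $k\ge1$ with $2^k\ge\max\{K,8d^2/\tau\}$. By Lemma 6.1, it is admissible with probability at least $1-\tau$. Proposition 6.2 then bounds $N$ by a polynomial in $2^k$. □

**Proof of Theorem 2.1(b)** Argue as above, with Stage II and Proposition 5.2. For large $n$ we have $\|\hat u-u^*\|\le\rho_0^{5/4}$, $G\rho_0^{1/4}\le1$, and $\rho_0\le\exp(-3/2)$. After $s$ stages the radius is $\rho_s=\rho_0^{(3/2)^s}$. The error in function value is then at most

$$G\rho_s^{5/4}\le\rho_s\le\exp\big(-(3/2)^{s+1}\big).$$

Since $s+1>t/(20k^2Q)$, the estimate again holds with $N:=50k^2Q$. Here $Q$ is bounded by a polynomial in $2^k$ and $m$. □

## 7 Lagrangian relaxation and an illustration

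### 7.1 Recovery of convex weights

Primal recovery requires nonnegative coefficients. This is the only place where we use strict complementarity, in the form

$$0\in\operatorname{ri}\partial\varphi(u^*).\tag{7.1}$$

Under (7.1) we may decrease $w$ so that $\sigma(h)\ge w\|h_V\|$ for all $h$.

**Proposition 7.1** (A convex combination with small slope) *In the setting of Sect. 3, suppose that $\sigma(h)\ge w\|h_V\|$ for all $h$. Given $y\in S_\rho$ with $\rho$ small enough, one can compute a convex combination of cuts at regular points whose slope is $O(\rho)$. This needs a constant number of vectors, and a number of oracle calls that is bounded independently of $\rho$.*

*Proof* Let $\hat F$ be the probe at $(y,a_\rho)$, and let $\tilde\ell$ be the average of the $2JN_1$ cuts that it queries. Put $\psi:=\varphi+\tilde\ell/\kappa$. By (3.2), $\tilde\ell(z)\ge-G\|z_V\|-3\bar L\rho^2$ whenever $\|z\|\le2\rho$. Hence $\psi(z)\ge-3\bar L\rho^2$ for such $z$. Also, $\psi(y)\le2\varphi(y)\le2(G\Theta+\bar L)\rho^2$.

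From $y$, take $N_3:=\lceil10240J^2\kappa^4\rceil$ subgradient steps for $\psi$ with $\alpha:=\Theta\rho^2/G$. The points visited are regular by Lemma 3.1. Let $\bar\ell$, with slope $\bar g$, be the average of the cuts of $\psi$. Lemma 4.1 with $\Gamma=2G$ gives $\frac12\alpha N_3\|\bar g\|^2\le5G\Theta\rho^2$, so

$$\|\bar g\|\le w/(32J\kappa).$$

Write $\pi_{\hat B}(\bar g)=\bar g-\hat B^{\mathrm T}\nu$. By Lemma 3.3, this vector is $O(\rho)$, and $\eta|\nu_j|\le1/(2JN_1\kappa)$.

The function $\bar\ell-\nu^{\mathrm T}\hat F$ is a combination of cuts of $\varphi$. Each of the $N_3$ new cuts has coefficient $1/N_3$. Each cut of the probe has a coefficient $1/(2JN_1\kappa)\mp\eta\nu_j\ge0$. Dividing by their total, $1+1/\kappa$, gives the required convex combination. The coefficients are regenerated together with the cuts, as in Proposition 6.2. □

### 7.2 Consistent and inconsistent programs

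Consider the program to

$$\text{minimize }c^{\mathrm T}x\quad\text{subject to }Ax=b,\ x\in X,\tag{7.2}$$

where $X$ is a nonempty finite product of polytopes, ellipsoids, and spectraplexes $\{Z\succeq0:\operatorname{tr}Z=1\}$. Relaxed inequalities are covered by including bounded slack variables in $X$. Define

$$\theta_c(u):=\min_{x\in X}\{c^{\mathrm T}x+u^{\mathrm T}(b-Ax)\}.$$

For $c=0$ this is the homogeneous dual function $\theta_0$ of [23]. Let $z^*$ be the point of least norm in $b-AX$. If (7.2) is inconsistent, then $z^*\ne0$, and $z^*/\|z^*\|$ is the steepest ascent direction identified in [23].

Call a sequence *doubly exponentially small* if, for some $N$, it is at most $\exp(-\exp(t/N))$ for all large $t$. Here $t$ counts exactly solved Lagrangian subproblems.

**Theorem 7.2** (Superlinear convergence for Lagrangian relaxation)

(a) *For every program (7.2), the method applied to $\varphi:=\frac12\|\cdot\|^2-\theta_0$ makes $\|u^t-z^*\|$ doubly exponentially small.*

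(b) *If $\varphi:=-\theta_c$ has a minimizer $u^*$ satisfying (2.4a), then the method applied to $\varphi$ makes $\|u^t-u^*\|$ doubly exponentially small.*

(c) *Suppose in addition that (7.1) holds. With a constant number of additional primal and dual vectors, one obtains convex combinations $\bar x^t$ of subproblem solutions with the following property. In case* (a), *$\|b-A\bar x^t\|-\|z^*\|$ is doubly exponentially small. In case* (b), *so is $\|b-A\bar x^t\|+[c^{\mathrm T}\bar x^t-\theta_c(u^*)]_+$.*

*Proof* Decomposability is preserved by sums and by composition with affine mappings, and $C^3$ functions are decomposable. It therefore suffices to check three kinds of functions at an arbitrary point.

For a finite maximum of $C^3$ functions, let $\Phi$ list the active ones minus their common value, and let $\Omega$ be a simplex. The Euclidean norm is smooth away from the origin and has the form (2.5) at the origin.

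For $\lambda_{\max}$ at a symmetric matrix $Z_0$, let the columns of $Y_0$ be an orthonormal basis of the top eigenspace. The corresponding spectral projector $\Pi(Z)$ is analytic near $Z_0$, and so is $Y(Z):=\Pi(Z)Y_0(Y_0^{\mathrm T}\Pi(Z)Y_0)^{-1/2}$. Then (2.5) holds with $\Omega$ a spectraplex and

$$\Phi(Z):=Y(Z)^{\mathrm T}ZY(Z)-\lambda_{\max}(Z_0)I.$$

In case (a), $\varphi$ is strongly convex. Its minimizer is $z^*$, because $z^*$ minimizes $z\mapsto(z^*)^{\mathrm T}z$ over $b-AX$. Assumption B thus holds in both cases, and (a) and (b) follow from Theorem 2.1(b) and (2.4a).

For (c), append to each Stage II the construction of Proposition 7.1 at $y:=\pi_F(u)$. Apply its weights to the subproblem solutions to obtain $\bar x$, and discard $\bar x$ if any weight is negative. Consider a guess $k$ so large that also $\sigma(h)\ge2^{-k}\|h_V\|$. By (3.7), $y$ lies in the slab $S_\rho$ about $u^*$, so Proposition 7.1 applies.

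In case (a), the subgradient at $z$ is $z-(b-Ax(z))$, where $x(z)$ solves the subproblem. Hence $b-A\bar x=z^*+O(\rho)$. We retain the candidate with the least $\|b-A\bar x\|$.

In case (b), the combined cut is $u\mapsto-c^{\mathrm T}\bar x-u^{\mathrm T}(b-A\bar x)$. Its slope is $O(\rho)$, and by (3.2) its value at $u^*$ is $\varphi^*+O(\rho^2)$. The computable quantity $\|b-A\bar x\|+[c^{\mathrm T}\bar x-\theta_c(y)]_+$ is therefore $O(\rho)$. It dominates the error in the statement, and we retain the candidate for which it is least.

The cost of a stage is still bounded independently of $\rho$, so the proof of Theorem 2.1(b) gives the asserted rates. □

### 7.3 A degenerate example

Let $X$ be the product of the unit disc and $[0,1]$, and let $A=I$ and $b=(-1,0,2)^{\mathrm T}$. The program is inconsistent, with $z^*=(0,0,1)^{\mathrm T}$. The function in Theorem 7.2(a) is

$$\varphi(u)=\tfrac12\|u\|^2+u_1+\sqrt{u_1^2+u_2^2}-2u_3+[u_3]_+,$$

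and

$$\partial\varphi(z^*)=\{(g_1,g_2,0):(g_1-1)^2+g_2^2\le1\}.$$

This set is not a polytope, so $\varphi$ does not consist of finitely many smooth pieces. The origin lies on its relative boundary, so strict complementarity fails. Indeed, $\varphi$ grows only quadratically along $-e_1$, although this direction lies in $V$. Nevertheless, $\sigma(h)+\sigma(-h)=2\|h_V\|$, and Theorem 7.2(a) applies.

## 8 Conclusions and further research

A constant number of vectors suffices for asymptotically linear convergence under the two bounds (2.4). It suffices for doubly exponential convergence on decomposable functions with quadratic growth. Symmetrization removes the need for strict complementarity, and the identity (4.2) turns descents of fixed accuracy into equations of higher accuracy.

Several questions remain. Our analysis requires a unique minimizer, and recovers primal solutions only under (7.1). In the inconsistent case it does not address the selection problem of [23], which is to minimize the objective over the least infeasible points. It also relies on the finite termination of conjugate gradients, so rounding errors require a separate study. Finally, a version with adaptive run lengths might have far smaller constants.
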